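# The sharp turnpike rate for gas pipelines with many compressor stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal nodal control of isothermal gas flow in a line of $N$ pipes, with controls at both ends and a controlled compressor at every interior node. The objective is the $H^2$ tracking functional for which Gugat, Herty, Schuster and Zhou proved an exponential turnpike property on two short pipes. Our pipes may differ from one another, but their data range over a fixed compact set of subsonic steady flows.

For small initial data, we determine the best exponent in the turnpike estimate as $N\to\infty$. It equals $(2+o(1))/\Theta$, where $\Theta$ is a time of order $N$ computed from the linearized steady states. Hence no positive exponent is valid for all $N$. In contrast, if the compression ratios are bounded away from one, constant controls give a decay exponent independent of $N$. The proof identifies the large-scale limits of optimal trajectories with minimizers of an elliptic problem in space and time.

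## 1 Introduction

An optimal control problem has the exponential turnpike property if its solutions approach an optimal steady state at an exponential rate independent of the time horizon. For ordinary differential equations, the rate can be obtained from Riccati theory [16]. Turnpike theorems for linear hyperbolic systems with boundary control are proved in [7, 17]. Under weaker controllability properties, the rate may be only polynomial [9, 18].

Gugat, Herty, Schuster and Zhou [8] recently treated a quasilinear problem, the isothermal Euler equations on two pipes joined by a compressor. For sufficiently short pipes and small data, they show that the deviation $r$ of an optimal state from the steady state satisfies, in the $H^2$-norm,
$$
\|r(t)\|^2\le Ke^{-\gamma t}\|r(0)\|^2,\qquad 0\le t\le T, \tag{1.1}
$$
with $K,\gamma>0$ independent of $T$.

We ask how large $\gamma$ can be for $N$ pipes in series. Two facts suggest that $\gamma$ could be independent of $N$, at least if $K$ is allowed to grow. First, every node carries a control. Second, the comparison controls of [8], which are constant after a fixed time, achieve such a rate when the compression ratios are bounded away from one (Theorem 5.1).

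Our main result is that optimal controls do not. Let $\gamma^*$ be the supremum of the exponents for which (1.1) holds with some $K$ and for sufficiently small data. For pipes whose subsonic data lie in a fixed compact set, we prove
$$
\gamma^*=\frac{2+o(1)}{\Theta}\quad(N\to\infty),\qquad cN\le\Theta\le CN, \tag{1.2}
$$
with the explicit quantity $\Theta$ defined in (2.6). The lower bound on $\|r(t)\|$ behind (1.2) holds for every optimal trajectory of the nonlinear problem that starts with a small, evenly spread excess of gas.

The reason is that a compressor moves gas but does not remove it. Excess stored mass, or *line pack*, must leave through the two ends. On scales of order $N$, excess mass and flux are the derivatives of one potential, and the cost becomes a Dirichlet integral of this potential. Optimal trajectories therefore decay like solutions of an elliptic equation in a strip.

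Feedback stabilization of a sequence of pipes is studied in [3], and Lyapunov functionals for one pipe without a length restriction are constructed in [10]. Estimates for optimal controls that are uniform in the size of the domain are obtained for other equations in [5]. The closest antecedent of (1.2) known to us is due to Jovanović and Bamieh [12], who showed that certain linear–quadratic controllers for vehicle platoons lose their stability margin as the platoon grows. Our system is nonlinear and not translation invariant, and we use no optimality system. We adapt the compactness method of Avellaneda and Lin [1], the cut-off argument of $\Gamma$-convergence [2], Toupin's energy decay argument [15], and Simon's three-interval argument [14].

Section 2 states the problem, and Section 3 proves a cheap control property with a constant of order $N$. The main theorem is in Section 4. Section 5 treats constant controls and an example, and Section 6 concludes.

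## 2 The optimal control problem for a pipeline

### 2.1 The model and the node conditions

We use the model of [3, 6, 8]. In pipe $i=1,\dots,N$, with $N\ge2$, the density $\rho^{(i)}$ and the mass flux $q^{(i)}$ solve
$$
\rho_t+q_x=0,\qquad q_t+\Big(\frac{q^2}{\rho}+a^2\rho\Big)_x=-\theta\,\frac{q|q|}{\rho},\qquad 0<x<L_i. \tag{2.1}
$$
Here $a$ is the sound speed and $\theta=f_g/(2D)$ is the friction coefficient. We write $v=q/\rho$, $\lambda_\pm=v\pm a$ and $R_\pm=-v\mp a\ln\rho$. The compressors satisfy
$$
q^{(i)}(L_i)=q^{(i+1)}(0),\qquad u_i=q^{(i)}(L_i)\Big[\Big(\frac{\rho^{(i+1)}(0)}{\rho^{(i)}(L_i)}\Big)^{\kappa}-1\Big],\qquad 1\le i<N. \tag{2.2}
$$
At the two ends,
$$
u_0=R_+^{(1)}(0),\qquad u_N=R_-^{(N)}(L_N). \tag{2.3}
$$
For $N=2$ this is the system of [8], with the controls renumbered.

### 2.2 Steady states

Fix $a,\theta,\kappa,\bar q>0$. A subsonic steady flow with flux $\bar q$ satisfies
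$$
(a^2-\bar v^2)\bar\rho_x=-\theta\bar\rho\bar v^2,\qquad 0<\bar v=\bar q/\bar\rho<a. \tag{2.4}
$$
It exists up to a critical length $\bar L(\bar\rho(0),\bar q)$, see [8, Lemma 2.1].

Fix a compact set $\mathcal K$ of pairs $(L,\rho_0)$ with $\rho_0>\bar q/a$ and $0<L<\bar L(\rho_0,\bar q)$. A *pipeline* consists of $N$ steady flows with
$$
(L_i,\bar\rho^{(i)}(0))\in\mathcal K,\qquad \Pi_i:=\bar\rho^{(i+1)}(0)/\bar\rho^{(i)}(L_i)\ge1 .
$$
Its steady controls $\bar u_i$ are given by (2.2)–(2.3). Unless stated otherwise, positive constants $c,C$ depend only on $a,\theta,\kappa,\bar q,\mathcal K$. The symbol $\simeq$ means equivalence with such constants.

Put $\Gamma=2\bar q(\theta-\bar\rho_x/\bar\rho)\ge c$. In one pipe, the linearization of (2.1) has exactly one steady solution with total mass $m$ and flux $g$. It is
$$
Z(m,g)=(\hat\rho,g),\qquad \hat\rho(x)=\frac{P_0-g\int_0^x\Gamma}{\bar\rho\,(a^2-\bar v^2)},
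$$
where $P_0$ is determined by $\int_0^L\hat\rho=m$.

Given $m,g\in\mathbb R^N$, place $Z(m_i,g_i)$ in pipe $i$. The $g_i$ need not be equal. The linearized Riemann invariants and controls are
$$
\hat r_\pm^{(i)}=\frac{(\bar v^{(i)}\mp a)\hat\rho^{(i)}-g_i}{\bar\rho^{(i)}},\qquad
\hat u_i=(\Pi_i^\kappa-1)g_i+\kappa\bar q\,\Pi_i^\kappa\Big(\frac{\hat\rho^{(i+1)}}{\bar\rho^{(i+1)}}(0)-\frac{\hat\rho^{(i)}}{\bar\rho^{(i)}}(L_i)\Big),
$$
with $\hat u_0=\hat r_+^{(1)}(0)$ and $\hat u_N=\hat r_-^{(N)}(L_N)$. Write $\mathcal S(m,g)=(\hat r,\hat u)$ and define the static cost
$$
\mathcal Q(m,g)=|\mathcal S(m,g)|^2:=\sum_{i=1}^N\|\hat r^{(i)}\|_{H^2}^2+\sum_{i=0}^N\hat u_i^2=m^THm+2m^TBg+g^TGg. \tag{2.5}
$$
The matrices $H,B,G$ are tridiagonal, and $\mathcal Q(m,g)\simeq|m|^2+|g|^2$. Thus the symmetric matrices $H$ and $M=G-B^TH^{-1}B$ have their spectra in $[c,C]$.

**Definition 2.1.** Let $(\Sigma m)_i=m_1+\dots+m_i$ and $\mathbf 1=(1,\dots,1)^T$. The *line-pack time* $\Theta>0$ is given by
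$$
\Theta^2=\max_{m\ne0}\ \min_{b\in\mathbb R}\ \frac{(\Sigma m-b\mathbf 1)^TM(\Sigma m-b\mathbf 1)}{m^THm}. \tag{2.6}
$$

The bound $|\Sigma m|\le N|m|$ and the choice $m=\mathbf 1$ show that $cN\le\Theta\le CN$.

### 2.3 Nonstationary system

Let $r=R-\bar R$ and $z=(z_1,z_2)=(\rho-\bar\rho,q-\bar q)$. We write $\|\cdot\|_k$ for the $H^k$-norm in $x$. On the whole pipeline, the squared norms of the pipes are summed, and we abbreviate $\|r\|^2=\sum_i\|r^{(i)}\|_2^2$.

A solution of (2.1)–(2.3) on a time interval $I$ is *admissible* if
$$
z^{(i)}\in\bigcap_{k=0}^2C^k(I;H^{2-k}),\qquad z^{(i)}|_{x=0,L_i}\in H^2(I),\qquad \sup_{i,t}\|r^{(i)}(t)\|_2\le\delta_0 . \tag{2.7}
$$
The small constant $\delta_0$ is independent of $N$ and is fixed in Section 3. A state is *compatible* if $q$ and $q_t$, the latter computed from (2.1), are continuous across every compressor.

We use the standard local theory, as in [8, Section 2.5]. See [13] for classical solutions and [11] for $H^2$-solutions and their traces.

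**(W)** Consider one pipe with prescribed fluxes at both ends, or a fixed pipeline with prescribed controls, on a time interval of length at most one. Suppose that the deviations of the initial and boundary data are small in $H^2$ and $C^1$-compatible. Then there is a solution with the regularity in (2.7). It is bounded by a constant times the data and is unique among $C^1$-solutions. For one pipe, the constants are uniform on $\mathcal K$.

The excess line pack of pipe $i$ is $m_i=\int_0^{L_i}z_1^{(i)}dx$. Let $g_i$, $0\le i\le N$, be the value of $z_2$ at node $i$. Since $m_i'=g_{i-1}-g_i$, there is a *potential* $\Psi=(\Psi_0,\dots,\Psi_N)$, unique up to a constant, with
$$
m_i=\Psi_i-\Psi_{i-1},\qquad g_i=-\Psi_i' . \tag{2.8}
$$
The component $g_0$ is omitted in $\mathcal S(m,g)$ and $\mathcal Q(m,g)$.

### 2.4 The optimal control problem

Given $T>0$ and a compatible state $r_0$, problem $\mathcal P(T)$ is to minimize
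$$
J_T=\int_0^T\ell\,dt,\qquad \ell=\|r\|^2+|u-\bar u|^2+|u'|^2+|u''|^2,
$$
over admissible trajectories with $r(0)=r_0$. Along a trajectory we put $W(t)=\int_t^T\ell$, and $W(t)=0$ for $t>T$.

**Definition 2.2.** The *turnpike exponent* $\gamma^*$ of a pipeline is the supremum of all $\gamma$ with the following property. There is $K$ such that, for every $T$, all optimal trajectories with sufficiently small $\|r_0\|$ satisfy (1.1). The smallness threshold may depend on $T$.

**Remark 2.1.** In [8] the controls are restricted to an $H^2$-ball of small radius $\epsilon(T)$. For small $\epsilon(T)$ and $r_0$, these controls generate admissible trajectories by (W). Conversely, Theorem 3.4 below places our minimizers in this ball when $r_0$ is small. So the two formulations have the same minimizers for small data, and the same $\gamma^*$.

## 3 The cheap control property

We construct trajectories by prescribing the nodal fluxes and reading off the controls. There are three steps.

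1. We estimate the time derivatives of the state in terms of the nodal fluxes.
2. We deduce that $\mathcal Q$ gives the cost of slowly varying fluxes.
3. We choose fluxes that drain the excess line pack in time $N$.

### 3.1 $H^2$-Lyapunov functionals

Consider an admissible trajectory with $\sup_{i,t}\|r^{(i)}\|_2\le\delta\le\delta_0$. We work in one pipe and write $|w|_\partial^2=|w(0)|^2+|w(L)|^2$. Since $|\lambda_\pm|\ge c$, equation (2.1) and its first derivatives give
$$
\|r\|_2\simeq\|z\|_2\simeq\|z\|_0+\|z_t\|_0+\|z_{tt}\|_0,\qquad \|z_t\|_1\le C(\|z_t\|_0+\|z_{tt}\|_0). \tag{3.1}
$$

For $k=0,1,2$, let $w=(\xi,\zeta)=\partial_t^kz$ and $P=\bar\rho(a^2-v^2)\xi$. Then
$$
\xi_t+\zeta_x=0,\qquad \bar\rho\,\zeta_t+(P+2\bar\rho v\zeta)_x+\Gamma\zeta=f_k, \tag{3.2}
$$
where
$$
\|f_0\|_0\le C\delta\|z\|_0,\qquad \|f_1\|_0+\|f_2\|_0\le C\delta(\|z_t\|_0+\|z_{tt}\|_0). \tag{3.3}
$$
Indeed, differentiating (2.1) in $t$ and multiplying by $\bar\rho$ gives (3.2) with
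$$
f_1=\big(\bar\rho_x(a^2-v^2)+\theta\bar\rho v^2\big)\xi-2(v-\bar v)(\theta\bar\rho-\bar\rho_x)\zeta .
$$
This is $O(|z||z_t|)$ by (2.4). A second differentiation gives $f_2=O(|z||z_{tt}|+|z_t|^2+|z_t||z_{tx}|)$. Taylor's formula gives $f_0=O(|z|^2+|z||z_x|)$.

Put $w_\pm=\zeta-\lambda_\mp\xi$, so that $(\partial_t+\lambda_\pm\partial_x)w_\pm=O(|w|+|f_k|)$. For affine weights $h_\pm(x)$ and a multiplier $X(x,t)$, define
$$
E_1=\frac12\int(P\xi+\bar\rho\zeta^2),\qquad E_2=-\int\bar\rho\zeta X,\qquad E_3=\int(h_+w_+^2+h_-w_-^2).
$$
We have $|v_t|+|(\bar\rho v)_x|\le C\delta$. Integration by parts therefore yields
$$
E_1'\le-\big[P\zeta+\bar\rho v\zeta^2\big]_0^L-c\|\zeta\|_0^2+C(\delta\|w\|_0+\|f_k\|_0)\|w\|_0, \tag{3.4}
$$
$$
E_2'\le\big[(P+2\bar\rho v\zeta)X\big]_0^L-\int PX_x+C\|\zeta\|_0(\|X\|_1+\|X_t\|_0)+\|f_k\|_0\|X\|_0, \tag{3.5}
$$
$$
E_3'\le-\big[h_+\lambda_+w_+^2+h_-\lambda_-w_-^2\big]_0^L+C_h(\|w\|_0^2+\|f_k\|_0^2). \tag{3.6}
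$$
For $k=2$ these hold in integrated form, by the usual density argument for the linear system (3.2), whose coefficients are $C^1$.

For the whole pipeline, put
$$
\mathcal D=\|r(t_0)\|^2+\int_{t_0}^T\big(|m'|^2+|g'|^2+|g''|^2\big)dt,\qquad
\mathcal B=\mathcal D+\int_{t_0}^T\big(|m|^2+|g|^2\big)dt .
$$

**Lemma 3.1.** *If $\delta_0$ is small, every admissible trajectory on $[t_0,T]$ satisfies*
$$
\sup_t\|z_t\|_1^2+\int_{t_0}^T\Big(\|z_t\|_1^2+\sum_i\big(|z_t^{(i)}|_\partial^2+|z_{tt}^{(i)}|_\partial^2\big)\Big)dt\le C\mathcal D .
$$

*Proof.* Fix a pipe and $k\in\{1,2\}$. Let $\bar\xi$ be the mean of $\xi$, and take $X=\int_0^x(\xi-\bar\xi)$. Then $X$ vanishes at both ends, $\|X\|_1\le C\|\xi\|_0$, and $\|X_t\|_0\le\|\zeta\|_0+C|\zeta|_\partial$. By (3.5),
$$
E_2'\le-c\|\xi\|_0^2+C\big(\|\zeta\|_0^2+|\zeta|_\partial^2+\bar\xi^2+\|f_k\|_0^2\big).
$$
With $h_\pm=\pm(x-L/2)$, the boundary term in (3.6) is at most $-c|w|_\partial^2$. The one in (3.4) is at most $C|w|_\partial|\zeta|_\partial$.

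Choose first $\varepsilon$ and then $\delta_0$ small. Then $\mathcal E=E_1+\varepsilon E_2+\varepsilon^2E_3\simeq\|w\|_0^2$, and
$$
\mathcal E'\le-c\big(\|w\|_0^2+|w|_\partial^2\big)+C\big(|\zeta|_\partial^2+\bar\xi^2+\|f_k\|_0^2\big).
$$
In pipe $i$, the number $L_i\bar\xi$ equals $m_i'$ for $k=1$ and $g_{i-1}'-g_i'$ for $k=2$. Sum over $k$ and $i$, absorb $f_k$ by (3.3), integrate, and use (3.1). ∎

Next we record the node conditions for $w$. Let $e_i$ be the sum over $k\le2$ of $|\partial_t^k(u_i-\bar u_i)|$ and of $\delta|\partial_t^kz|$, taken over the traces at node $i$. Linearizing (2.3) gives
$$
w_+^{(1)}(0)=O(e_0),\qquad w_-^{(N)}(L_N)=O(e_N). \tag{3.7}
$$
At a compressor, $\zeta$ is continuous, and linearizing (2.2) gives
$$
P^{(i+1)}(0)=\Lambda_iP^{(i)}(L_i)-d_i\zeta+O(e_i). \tag{3.8}
$$
The coefficients are
$$
\Lambda_i=\frac{a^2\bar\rho^{(i+1)}(0)^2-\bar q^2}{a^2\bar\rho^{(i)}(L_i)^2-\bar q^2}\ge\Pi_i^2,\qquad
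d_i=\big(a^2\bar\rho^{(i+1)}(0)^2-\bar q^2\big)\frac{1-\Pi_i^{-\kappa}}{\kappa\bar q}\ge0 .
$$
We also have the identities
$$
P=\bar\rho(a+v)(w_+-\zeta)=\bar\rho(a-v)(\zeta-w_-). \tag{3.9}
$$

**Lemma 3.2.** *If $\delta_0$ is small, every admissible trajectory on $[t_0,t_1]$ satisfies*
$$
\|r(t_1)\|^2+\int_{t_0}^{t_1}\big(|g|^2+|g'|^2+|g''|^2\big)dt\le C\Big(\|r(t_0)\|^2+\int_{t_0}^{t_1}\ell\,dt\Big).
$$

*Proof.* Insert (3.9) into (3.8), using $w_+$ on the upstream side and $w_-$ on the downstream side. The resulting equation can be solved for $\zeta$, with a coefficient at least $c$. Together with (3.7), this bounds all traces at node $i$ by $e_i$ and the waves arriving at that node.

Let $\mathcal T=\sum_{i,k}|\partial_t^kz^{(i)}|_\partial^2$. Let $\mathcal T_{\rm arr}$ be the corresponding sum of $w_+(L_i)^2+w_-(0)^2$. For small $\delta_0$ we obtain $\mathcal T\le C(\mathcal T_{\rm arr}+\ell)$.

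As in [8, Lemma 3.2], we give the arriving waves a large weight: $h_+(0)=h_-(L)=1$ and $h_+(L)=h_-(0)=h_*$. For large $h_*$, (3.6) gives
$$
\Big(\sum_{i,k}E_3\Big)'+\mathcal T\le C\ell .
$$
Since $\sum_{i,k}E_3\simeq\|r\|^2$, the claim follows. ∎

### 3.2 Constructed controls

Write (2.1) in one pipe as $z_t+\mathcal Az=\mathcal N(z)$, where $\mathcal A$ is the linearized operator and $\|\mathcal N(z)\|_1\le C\|z\|_2^2$. The ordinary differential equation $\mathcal Aw=f$ has exactly one solution with zero mass and zero outlet flux, and it satisfies $\|w\|_2\le C\|f\|_1$.

Apply this to $w=z^{(i)}-Z(m_i,g_i)$, and linearize the formulas for $r$ and $u$. This gives
$$
(r,u-\bar u)=\mathcal S(m,g)+\mathcal Lz_t+\mathcal R, \tag{3.10}
$$
where $\mathcal L$ is linear and independent of time. In the norm of (2.5),
$$
|\mathcal Lf|\le C\|f\|_1,\qquad |\mathcal R|\le C\min\{\delta_0,\|r\|\}\,\|r\| .
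$$
We now fix $\delta_0$ so small that Lemmas 3.1 and 3.2 hold and $|\mathcal R|\le\|r\|/2$.

**Lemma 3.3.** *There is $\delta_1>0$, independent of $N$ and $T$, with the following property. Let $r(t_0)$ be compatible and $\Psi\in H^3(t_0,T)^{N+1}$. Define $m,g$ by (2.8), and suppose that $m,g,g'$ take at $t_0$ the values determined by $r(t_0)$. If $\mathcal B\le\delta_1^2$, there is an admissible trajectory with this initial state and potential $\Psi$. It satisfies*
$$
\Big(\int_{t_0}^T\ell\,dt\Big)^{1/2}\le\Big(\int_{t_0}^T\mathcal Q(m,g)\,dt\Big)^{1/2}+C\mathcal D^{1/2}+C\mathcal B . \tag{3.11}
$$

*Proof.* Solve (2.1) in pipe $i$ with boundary fluxes $\bar q+g_{i-1}$ and $\bar q+g_i$. Define $u$ by (2.2)–(2.3). By conservation of mass, the excess line pack is $m$.

Integrating the derivatives of $|m|^2$ and $|g|^2$ gives $\sup_t(|m|^2+|g|^2)\le C\mathcal B$. As long as the solution is admissible, (3.10) and Lemma 3.1 then give $\|r(t)\|^2\le C\mathcal B$. For small $\delta_1$, property (W) continues the solution admissibly up to $T$.

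It follows that $\mathcal R$ is bounded by $C\mathcal B$ in $L^2(t_0,T)$. By Lemma 3.1, the terms $\mathcal Lz_t$, $u'$ and $u''$ are bounded there by $C\mathcal D^{1/2}$. The triangle inequality in (3.10) proves (3.11). ∎

**Theorem 3.4.** *There is $\delta_2>0$, independent of $N$ and $T$, such that $\mathcal P(T)$ has a solution for every compatible $r_0$ with $N\|r_0\|^2\le\delta_2^2$. Every optimal trajectory satisfies*
$$
W(t)\le CN\|r(t)\|^2,\qquad \|r(t)\|^2\le CN\|r_0\|^2\qquad(0\le t\le T), \tag{3.12}
$$
$$
\|r(t)\|^2\le CW(t-1)\qquad(1\le t\le T). \tag{3.13}
$$

*Proof.* Let $r(t_0)$ be compatible with $N\|r(t_0)\|^2\le\delta_2^2$. Normalize $\Psi_0(t_0)=0$, so that $|\Psi(t_0)|\le CN\|r(t_0)\|$. Take a smooth $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$, and set
$$
\Psi(t_0+t)=\chi(t/N)\Psi(t_0)-\chi(t)\Big(t\,g(t_0)+\frac{t^2}2g'(t_0)\Big).
$$
Then $m,m',g,g',g''$ are bounded by $C\|r(t_0)\|$ and vanish for $t\ge N$. Hence $\mathcal B\le CN\|r(t_0)\|^2$. For small $\delta_2$, Lemma 3.3 gives a trajectory with cost at most $CN\|r(t_0)\|^2$.

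In particular, there is a minimizing sequence with $J_T\le C\delta_2^2$. By Lemma 3.2, it has $\mathcal B\le C\delta_2^2$. By (2.7), (3.1) and the Arzelà–Ascoli theorem, a subsequence converges in $C^1$, and its potentials converge weakly in $H^3$. The limit potential satisfies the assumptions of Lemma 3.3. By uniqueness of $C^1$-solutions, the limit is admissible. It is optimal by weak lower semicontinuity.

Now take an optimal trajectory. If $\|r(t)\|\le\|r_0\|$, switch to the constructed trajectory at time $t$. The concatenation is admissible, so $W(t)\le CN\|r(t)\|^2$. Otherwise,
$$
W(t)\le W(0)\le CN\|r_0\|^2\le CN\|r(t)\|^2 .
$$
The second bound in (3.12) is Lemma 3.2 with $t_0=0$. Averaging that lemma over $t_0\in(t-1,t)$ gives (3.13). ∎

**Remark 3.1.** By (3.12), $W'\le-W/(CN)$. With (3.13), this gives $\gamma^*\ge c/N$ for every $N\ge2$, without assuming that the pipes are short.

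## 4 The sharp exponential turnpike rate

We can now state the main result.

**Theorem 4.1.** *Let $\eta\in(0,1)$ and $\vartheta>0$. There are $N_0,\epsilon_{\rm in},K>0$, depending only on $\eta,\vartheta$ and $a,\theta,\kappa,\bar q,\mathcal K$, with the following property. Take a pipeline with $N\ge N_0$, a horizon $T>0$, and a compatible $r_0$ with $\|r_0\|\le\epsilon_{\rm in}N^{-1/2}$. Then optimal trajectories exist, and each of them satisfies*
$$
\|r(t)\|^2\le KN\,e^{-2(1-\eta)t/\Theta}\,\|r_0\|^2,\qquad 0\le t\le T. \tag{4.1}
$$
*If in addition*
$$
m_i(0)\ge\vartheta N^{-1/2}\|r_0\|\qquad\text{for } i=1,\dots,N, \tag{4.2}
$$
*then each of them also satisfies*
$$
\|r(t)\|^2\ge K^{-1}e^{-2(1+\eta)t/\Theta}\,\|r_0\|^2,\qquad 0\le t\le T-KN. \tag{4.3}
$$

**Corollary 4.2.** *As $N\to\infty$, we have $\gamma^*\Theta\to2$ uniformly over all pipelines with data in $\mathcal K$.*

*Proof.* For $N\ge N_0$, (4.1) gives $\gamma^*\Theta\ge2(1-\eta)$.

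For small $\varepsilon>0$, consider the initial state $(\rho,q)=(1+\varepsilon)(\bar\rho,\bar q)$. It is steady, hence compatible. It has $r_\pm=\mp a\ln(1+\varepsilon)$ and $m_i\ge c\varepsilon$, so (4.2) holds with a fixed $\vartheta$.

Compare (4.3) with (1.1) at $t=T-KN$, choosing $\varepsilon$ small for each $T$. Letting $T\to\infty$ gives $\gamma^*\Theta\le2(1+\eta)$. ∎

The proof of the theorem uses three lemmas. They identify the limit of the cost, the limits of optimal trajectories, and the decay of these limits.

### 4.1 The limit functional

Consider a sequence of pipelines with $N=N_n\to\infty$. We identify vectors in $\mathbb R^N$ with step functions of $y\in(0,1)$. Matrices act on $L^2(0,1)$ after taking cell averages, and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(0,1)$.

In the series $H^{-1}=C^{-1}\sum_k(I-H/C)^k$, the $k$-th term has bandwidth $k$ and exponentially small norm. So the entries of $H^{-1}$, $H^{-1}B$ and $M$ are bounded by $Ce^{-c|i-j|}$. If $A$ is one of these three matrices, then $A\phi-(A\mathbf 1)\phi\to0$ in $L^2$ for Lipschitz $\phi$. By density, the same holds for all $\phi\in L^2$.

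Pass to a subsequence along which $H^{-1}\mathbf 1$, $-H^{-1}B\mathbf 1$ and $M\mathbf 1$ converge weakly-$*$ in $L^\infty$. Call the limits $\alpha,\beta,\nu$. Whenever $\phi_n\to\phi$ strongly in $L^2$,
$$
H^{-1}\phi_n\rightharpoonup\alpha\phi,\qquad H^{-1}B\phi_n\rightharpoonup-\beta\phi,\qquad M\phi_n\rightharpoonup\nu\phi . \tag{4.4}
$$
By dominated convergence, this also holds for functions of $(y,\tau)$. The spectral bounds for $H$ and $M$ give $c\le\alpha,\nu\le C$.

For an interval $I$, define
$$
\mathcal F(\psi;I)=\int_I\int_0^1\Big(\frac{(\psi_y+\beta\psi_\tau)^2}{\alpha}+\nu\psi_\tau^2\Big)dy\,d\tau\simeq\int_I\int_0^1|\nabla\psi|^2\,dy\,d\tau .
$$
Consider also the Sturm–Liouville problem
$$
-(\varphi'/\alpha)'=\sigma^2\nu\varphi,\qquad \varphi'/\alpha=0\ \text{ at } y=0,1 .
$$
Its eigenvalues $\sigma_k^2$ are simple, with $0=\sigma_0<\sigma_1<\sigma_2<\cdots$. We normalize the eigenfunctions $\varphi_k$ in $L^2(\nu\,dy)$.

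A *discrete potential* $\psi^n(\tau)\in\mathbb R^{N+1}$ is identified with its piecewise linear interpolant at the points $i/N$. We put
$$
\mathsf m_i=N(\psi_i^n-\psi_{i-1}^n),\qquad \mathsf g_i=-\partial_\tau\psi_i^n,\qquad \mathsf p=H\mathsf m+B\mathsf g .
$$
Completing the square gives
$$
\mathcal F_n(\psi^n;I):=\frac1N\int_I\mathcal Q(\mathsf m,\mathsf g)\,d\tau=\int_I\big(\langle H^{-1}\mathsf p,\mathsf p\rangle+\langle M\mathsf g,\mathsf g\rangle\big)d\tau . \tag{4.5}
$$

**Lemma 4.3.**

*(a) If $I$ is bounded and $\psi^n\rightharpoonup\psi$ in $H^1((0,1)\times I)$, then $\liminf\mathcal F_n(\psi^n;I)\ge\mathcal F(\psi;I)$.*

*(b) Let $\phi$ be smooth on $[0,1]\times[0,\infty)$ and constant for $\tau\ge\tau_1$. There are discrete potentials $\phi^n$, equal to $\phi$ for $\tau\ge\tau_1$, such that $\phi^n\to\phi$ uniformly and $\mathcal F_n(\phi^n;I)\to\mathcal F(\phi;I)$ for every $I$. For each $k\ge0$, the associated $\partial_\tau^k\mathsf m$ and $\partial_\tau^k\mathsf g$ are bounded in $L^2(0,1)$, uniformly in $n$ and $\tau$.*

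*(c) $N/\Theta\to\sigma_1$.*

*Proof.* (a) By Rellich's theorem, the step functions with values $\psi_i^n$ converge strongly to $\psi$. Apply (4.4) and differentiate in $\tau$. Since the sequences involved are bounded in $L^2$, we get
$$
H^{-1}\mathsf p=\mathsf m+H^{-1}B\mathsf g\rightharpoonup\psi_y+\beta\psi_\tau,\qquad M\mathsf g\rightharpoonup-\nu\psi_\tau .
$$
Now use the inequality $\langle Af,f\rangle\ge2\langle Af,\phi\rangle-\langle A\phi,\phi\rangle$ on both terms of (4.5). Take $\phi=(\psi_y+\beta\psi_\tau)/\alpha$ for $A=H^{-1}$ and $\phi=-\psi_\tau$ for $A=M$. Passing to the limit proves the claim.

(b) Put $p=(\phi_y+\beta\phi_\tau)/\alpha$ and define
$$
\mathsf m=H^{-1}(p+B\phi_\tau),\qquad \phi^n(y,\tau)=\phi(0,\tau)+\int_0^y\mathsf m .
$$
The uniform bounds follow because the matrices are bounded and independent of $\tau$. By (4.4), $\partial_\tau^k\mathsf m\rightharpoonup\partial_\tau^k\phi_y$ for every $\tau$ and $k$. Hence $\partial_\tau^k\phi^n\to\partial_\tau^k\phi$ pointwise, and uniformly by equicontinuity.

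Therefore $\mathsf g\to-\phi_\tau$ and $\mathsf p\to p$ strongly in $L^2$. Now (4.4) and (4.5) give the convergence of $\mathcal F_n$.

(c) Suppose $m_n\rightharpoonup\varphi'$ with $\varphi(0)=0$. Then $\Sigma m_n/N\to\varphi$ strongly, and (4.4) gives
$$
\min_b\big\langle M(\Sigma m_n/N-b),\Sigma m_n/N-b\big\rangle\to\min_b\int\nu(\varphi-b)^2\le\sigma_1^{-2}\int\varphi'^2/\alpha .
$$
With $p=\varphi'/\alpha$, we also have
$$
\langle Hm_n,m_n\rangle\ge2\langle m_n,p\rangle-\langle H^{-1}p,p\rangle\to\int\varphi'^2/\alpha .
$$
Apply this to maximizers in (2.6), normalized by $\langle Hm_n,m_n\rangle=1$. It gives $\limsup\Theta/N\le1/\sigma_1$. For $m_n=H^{-1}(\varphi_1'/\alpha)$ both inequalities are equalities, which gives the reverse bound. ∎

### 4.2 Limits of optimal trajectories

Let $0<S\le\infty$. We call a function $\psi$ on $(0,1)\times(0,S)$ a *free minimizer* if $\mathcal F(\psi;(0,S))\le1$ and $\psi$ minimizes $\mathcal F$ among all finite-energy functions that agree with it for small $\tau$. No condition is imposed at $y=0$, $y=1$ or $\tau=S$. We write $V_\psi(\tau)=\mathcal F(\psi;(\tau,S))$, and $V_\psi(\tau)=0$ for $\tau\ge S$.

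**Lemma 4.4.** *On the pipelines above, take optimal trajectories with horizons $T_n$ and initial states satisfying $N\|r_0\|^2\to0$. Let $t_n$ be times with $W(t_n)>0$ and $S_n=(T_n-t_n)/N\to S\in(0,\infty]$. Put*
$$
\psi^n(\tau)=\frac{\Psi(t_n+N\tau)}{\sqrt{W(t_n)}},\qquad V_n(\tau)=\frac{W(t_n+N\tau)}{W(t_n)} .
$$
*After adding constants to $\psi^n$ and passing to a subsequence, there is a free minimizer $\psi$ such that $\psi^n\rightharpoonup\psi$ in $H^1((0,1)\times(0,S'))$ for all $S'<S$, and $V_n(\tau)\to V_\psi(\tau)$ for all $\tau>0$.*

*Proof.* By (3.12), $W(t_n)\to0$ and $\sup_t\|r\|\to0$. The scaling is such that $\int\mathcal Q(m,g)\,dt=W(t_n)\mathcal F_n(\psi^n;\cdot)$ on corresponding intervals.

Since $|m|^2+|g|^2\le C\ell$, the gradients $\nabla\psi^n$ are bounded in $L^2$. This gives a weak limit $\psi$. By Helly's theorem, we may assume that $V_n$ converges pointwise to a nonincreasing function $V\le1$.

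**Lower bound for $V$.** Average (3.10) over $[t,t+\sqrt N]$. The average of $z_t$ is $(z(t+\sqrt N)-z(t))/\sqrt N$. Let $\bar\psi^n$ be the corresponding average of $\psi^n$, over $[\tau,\tau+N^{-1/2}]$. For $0<\tau_0<S'<S$ and large $n$, Jensen's inequality gives
$$
\mathcal F_n(\bar\psi^n;(\tau_0,S'))^{1/2}\le V_n(\tau_0)^{1/2}+C\big(N^{-1/2}+\sup_t\|r\|\big).
$$
Since $\bar\psi^n\rightharpoonup\psi$, we can apply Lemma 4.3(a) and let $S'\uparrow S$. This yields
$$
\mathcal F(\psi;(\tau_0,S))\le V(\tau_0). \tag{4.6}
$$

**Upper bound for $V$.** Fix $0<2h<\tau_0<S$ and put $I_h=(\tau_0-2h,\tau_0)$. Take $\phi$ and $\phi^n$ as in Lemma 4.3(b). Choose $\tau_n\in(\tau_0-2h,\tau_0-h)$ with
$$
\|r(t_n+N\tau_n)\|^2\le\frac{W(t_n)}{hN}.
$$
Let $\chi(\tau)\in[0,1]$ be smooth, equal to $1$ for $\tau\le\tau_0-h$ and to $0$ for $\tau\ge\tau_0$, with $|\chi'|\le C/h$. From time $t_n+N\tau_n$ on, we prescribe the potential $\sqrt{W(t_n)}\,\tilde\psi^n$, where
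$$
\tilde\psi^n=\chi\psi^n+(1-\chi)\phi^n .
$$
It agrees with the optimal potential near the switching time. Put
$$
\Delta=V(\tau_0-2h)-V(\tau_0)+\mathcal F(\phi;I_h)+h^{-2}\|\phi-\psi\|^2_{L^2((0,1)\times I_h)} .
$$
The product rule and Lemma 4.3(b) give
$$
\limsup\mathcal F_n(\tilde\psi^n;(\tau_n,S_n))\le\mathcal F(\phi;(\tau_0,S))+C\Delta .
$$

We next estimate $\mathcal D$ for the new potential. Its initial term is $o(W(t_n))$. Its integral contains the terms $\chi m'$, $\chi g'$ and $\chi g''$ of the optimal trajectory. By Lemma 3.2 and $|m'|\le2|g|$, these contribute at most $(C\Delta+o(1))W(t_n)$.

All remaining terms carry an extra factor $1/N$, because $\partial_t=N^{-1}\partial_\tau$ acts on $\chi$ or on $\phi^n$. For fixed $h$ and $\phi$, they contribute $O(N^{-2})W(t_n)$. Hence
$$
\mathcal D\le(C\Delta+o(1))W(t_n),\qquad \mathcal B=O(W(t_n))\to0 .
$$
For large $n$, Lemma 3.3 therefore provides an admissible continuation. By optimality, its cost is at least $W(t_n+N\tau_n)\ge W(t_n+N\tau_0)$. Dividing (3.11) by $\sqrt{W(t_n)}$ and letting $n\to\infty$, we obtain
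$$
V(\tau_0)^{1/2}\le\mathcal F(\phi;(\tau_0,S))^{1/2}+C\Delta^{1/2}, \tag{4.7}
$$
with $C$ independent of $h$ and $\phi$.

**Conclusion.** Every finite-energy function can be approximated by functions as in Lemma 4.3(b), in energy and locally in $L^2$. For $S=\infty$, first interpolate to the mean value on a distant unit square and use Poincaré's inequality there. Thus (4.7) holds for all finite-energy $\phi$.

Let $\tau_0$ be a continuity point of $V$, and suppose $\phi=\psi$ for $\tau<\tau_0$. Then $\Delta\to0$ as $h\to0$. With (4.6), we get
$$
\mathcal F(\psi;(\tau_0,S))\le V(\tau_0)\le\mathcal F(\phi;(\tau_0,S)).
$$
Continuity points are dense, so $\psi$ is a free minimizer. The choice $\phi=\psi$ gives $V=V_\psi$ at these points. Since $V$ is monotone and nonnegative and $V_\psi$ is continuous, they agree on all of $(0,\infty)$. ∎

### 4.3 Decay in the limit problem

**Lemma 4.5.** *There are $C_1,b_0>0$, depending only on $\alpha,\beta,\nu$, such that every free minimizer has the following properties.*

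*(a) $V_\psi(\tau)\le C_1e^{-2\sigma_1\tau}$ for $\tau\ge2b_0$.*

*(b) If $S=\infty$, there is $A_\psi\ge0$ such that*
$$
C_1^{-1}A_\psi e^{-2\sigma_1\tau}\le V_\psi(\tau)\le C_1\big(A_\psi e^{-2\sigma_1\tau}+e^{-2\sigma_2\tau}\big),\qquad\tau\ge2b_0 .
$$

*(c) If $S=\infty$ and $\psi(\cdot,0)$ is nondecreasing and not constant, then $A_\psi>0$.*

*Proof.* Put $b(y)=\int_0^y\beta$, $b_0=1+\max|b|$, and $\Phi(y,s)=\psi(y,s+b(y))$. In these coordinates the energy density is $\Phi_y^2/\alpha+\nu\Phi_s^2$. Let $e(s)$ be the energy in the part of the domain above level $s$. Then $e\le1$ and
$$
e(\tau+b_0)\le V_\psi(\tau)\le e(\tau-b_0). \tag{4.8}
$$

(a) Test the Euler–Lagrange equation with $\chi(s)$ and with $\chi(s)\Phi$, where $\chi$ approximates a unit step. For almost every $s\in(b_0,S-b_0)$, this gives
$$
\int_0^1\nu\Phi_s\,dy=0,\qquad e(s)=-\int_0^1\nu\Phi\Phi_s\,dy . \tag{4.9}
$$
By the first identity, we may subtract from $\Phi$ its $\nu$-weighted mean in the second. The variational characterization of $\sigma_1$ then gives
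$$
e(s)\le\frac1{\sigma_1}\Big(\int\Phi_y^2/\alpha\Big)^{1/2}\Big(\int\nu\Phi_s^2\Big)^{1/2}\le-\frac{e'(s)}{2\sigma_1}.
$$
For $2b_0\le\tau<S$, integrate from $b_0$ to $\tau-b_0$ and use (4.8). For $\tau\ge S$ there is nothing to prove.

(b) For $s>b_0$, the coefficients $\Phi_k(s)=\int\nu\Phi\varphi_k\,dy$ satisfy $\Phi_k''=\sigma_k^2\Phi_k$. Since the energy is finite, $\Phi_k=c_ke^{-\sigma_ks}$. Hence
$$
e(s)=\sum_{k\ge1}\sigma_kc_k^2e^{-2\sigma_ks}.
$$
The terms with $k\ge2$ sum to at most $e^{-2\sigma_2(s-b_0)}$. By (4.8), the claim holds with $A_\psi=\sigma_1c_1^2$.

(c) The field $(\Phi_y/\alpha,\nu\Phi_s)$ is divergence free, with zero normal component at $y=0$ and $y=1$. So there is a conjugate function $\Xi$, constant on each of these two sides, with
$$
\Xi_s=-\Phi_y/\alpha,\qquad \Xi_y=\nu\Phi_s .
$$
By (4.9) the two constants agree, and we take them to be zero. Then $\Xi\in H^1$ by Poincaré's inequality.

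Let $\chi$ be smooth with compact support in $(0,1)\times[0,\infty)$ as a function of $(y,\tau)$. The shear preserves Jacobians, so
$$
\iint\big(\alpha\,\Xi_s\chi_s+\nu^{-1}\Xi_y\chi_y\big)dy\,ds=\iint(\psi_\tau\chi_y-\psi_y\chi_\tau)\,dy\,d\tau=-\int_0^1\psi(y,0)\chi_y(y,0)\,dy .
$$
Here derivatives on the left refer to $(y,s)$ and the others to $(y,\tau)$.

If $\chi\ge0$, the right side is nonnegative because $\psi(\cdot,0)$ is nondecreasing. By density, the left side is nonnegative for all nonnegative $\chi\in H^1$ that vanish on the two sides. The choice $\chi=\max(-\Xi,0)$ shows that $\Xi\ge0$.

The same identity shows that $\Xi$ solves a uniformly elliptic equation in the interior. Also $\Xi\not\equiv0$, since $\psi$ is not constant. By the strong maximum principle [4, Theorem 8.19], $\Xi>0$ in the interior.

Finally, $\varphi_1'/\alpha$ is the first Dirichlet eigenfunction of $-(f'/\nu)'=\sigma^2\alpha f$, so it has a fixed sign. For almost every $s>b_0$,
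$$
0\ne\int_0^1\Xi\,\varphi_1'\,dy=-\int_0^1\nu\Phi_s\varphi_1\,dy=\sigma_1c_1e^{-\sigma_1s}.
$$
Thus $c_1\ne0$. ∎

### 4.4 Proof of Theorem 4.1

Existence follows from Theorem 3.4. Suppose that the estimates fail for some $\eta$ and $\vartheta$. Then, for each large $n$, there is a counterexample to the statement with $N_0=K=n$ and $\epsilon_{\rm in}=1/n$. Pass to a subsequence as in Section 4.1, and choose $\gamma_\pm$ with
$$
2(1-\eta)\sigma_1<\gamma_-<2\sigma_1<\gamma_+<\min\{2(1+\eta)\sigma_1,\,2\sigma_2\}.
$$
Below, $C'$ denotes constants that may depend on this sequence but not on $n$.

**The upper estimate.** Choose $\tau_*\ge2b_0$ with $C_1e^{-2\sigma_1\tau_*}<e^{-\gamma_-\tau_*}$. For all large $n$,
$$
W(t+N\tau_*)\le e^{-\gamma_-\tau_*}W(t)\qquad\text{for all }t\ge0 .
$$
Otherwise, apply Lemma 4.4 at times $t_n$ where this fails. At such times $W(t_n)>0$ and $S_n>\tau_*$. We obtain a free minimizer with $V_\psi(\tau_*)\ge e^{-\gamma_-\tau_*}$, contrary to Lemma 4.5(a).

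Iteration, (3.12) and (3.13) give
$$
\|r(t)\|^2\le C'Ne^{-\gamma_-t/N}\|r_0\|^2 .
$$
By Lemma 4.3(c), estimate (4.1) holds with $K=n$ for large $n$. So it is (4.3) that fails. In particular, (4.2) holds, $r_0\ne0$, and $T_n\ge nN$.

**The first step of the lower estimate.** Apply Lemma 4.4 with $t_n=0$ and $S=\infty$, and pass to the resulting subsequence. Call the limit $\psi^0$. The traces $\psi^n(\cdot,0)$ converge to $\psi^0(\cdot,0)$ in $L^2(0,1)$. By (4.2) and (3.12),
$$
\partial_y\psi^n(\cdot,0)\ge\vartheta\,\frac{\sqrt N\,\|r_0\|}{\sqrt{W(0)}}\ge c\vartheta .
$$
Hence $\psi^0(\cdot,0)$ is strictly increasing, and $A_{\psi^0}>0$ by Lemma 4.5(c). Since the traces are bounded in $L^2$, the middle term is bounded as well. That is,
$$
W(0)\ge N\|r_0\|^2/C' . \tag{4.10}
$$

By Lemma 4.5(b) and the choice of $\gamma_+$, we can now fix a new $\tau_*\ge2b_0$ such that, with $\varkappa=e^{-\gamma_+\tau_*}$,
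$$
V_{\psi^0}(\tau_*)>\varkappa,\qquad 2C_1e^{-2\sigma_2\tau_*}\le\varkappa,\qquad e^{-2\sigma_1\tau_*}>2C_1^2\varkappa . \tag{4.11}
$$
The first inequality gives $W(N\tau_*)\ge\varkappa W(0)>0$ for large $n$.

**The induction step.** Let $\psi$ be any free minimizer with $S=\infty$ and $V_\psi(\tau_*)\ge\varkappa$. By Lemma 4.5(b) and (4.11), we have $C_1A_\psi e^{-2\sigma_1\tau_*}\ge V_\psi(\tau_*)/2$. Therefore
$$
V_\psi(2\tau_*)\ge\frac{e^{-2\sigma_1\tau_*}}{2C_1^2}V_\psi(\tau_*)>\varkappa V_\psi(\tau_*). \tag{4.12}
$$
It follows that, for large $n$ and all $0\le t\le T_n-nN$,
$$
W(t+N\tau_*)\ge\varkappa W(t)>0\quad\Longrightarrow\quad W(t+2N\tau_*)\ge\varkappa W(t+N\tau_*).
$$
Indeed, at times $t_n$ violating this implication we have $S_n\ge n$. Lemma 4.4 would then give a free minimizer that contradicts (4.12).

By induction and the monotonicity of $W$,
$$
W(t)\ge\varkappa\,e^{-\gamma_+t/N}W(0),\qquad 0\le t\le T_n-nN .
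$$
Combining this with (3.12) and (4.10), we get $\|r(t)\|^2\ge e^{-\gamma_+t/N}\|r_0\|^2/C'$ on the same interval. By Lemma 4.3(c), estimate (4.3) holds with $K=n$ for large $n$. This contradiction proves the theorem. ∎

## 5 Constant controls and an example

The next result shows that the small exponent is caused by optimality. The dynamics permit a much larger one.

**Theorem 5.1.** *Let $\Pi_*>1$. There is $\mu>0$, independent of $N$, with the following property. For every pipeline with all $\Pi_i\ge\Pi_*$, there are $K_N,\epsilon_N>0$ such that each compatible $r_0$ with $\|r_0\|\le\epsilon_N$ starts an admissible trajectory on $[0,\infty)$ with*
$$
u(t)=\bar u\quad(t\ge1),\qquad \|r(t)\|^2\le K_Ne^{-\mu t}\|r_0\|^2\quad(t\ge0).
$$

*Proof.* Constants may now depend on $\Pi_*$. On $[0,1]$ we use the cubic control of [8, Section 3.2], which joins the compatible initial values of $(u,u')$ to $(\bar u,0)$. By (W) and continuation, it suffices to prove an a priori estimate when $u=\bar u$ and $\delta$ is small.

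Define weights by $\omega_1=1$ and $\omega_{i+1}=\omega_i/\Lambda_i$. Note that $\Pi_*^2\le\Lambda_i\le C$. Put
$$
\|w\|_\omega^2=\sum_i\omega_i\|w^{(i)}\|_0^2,\qquad |w|_\omega^2=\sum_i\omega_i|w^{(i)}|_\partial^2,\qquad \mathcal Z=\sum_{k\le2}\big(\|\partial_t^kz\|_\omega^2+|\partial_t^kz|_\omega^2\big).
$$
Let $E_j^\omega$ be the weighted sum of $E_j$ over the pipes.

By (3.8), the products $P\zeta$ in (3.4) cancel at compressor $i$. Up to error terms, what remains there is
$$
-\big(\bar q(\omega_i-\omega_{i+1})+\omega_{i+1}d_i\big)\zeta^2\le-c\,\omega_i\zeta^2 .
$$
By (3.7) and (3.9), each end contributes $-a\bar\rho\zeta^2$ times its weight, again up to errors. All errors together are $O(\delta\mathcal Z)$. Thus
$$
(E_1^\omega)'\le-c\big(\|\zeta\|_\omega^2+|\zeta|_\omega^2\big)+C\delta\mathcal Z .
$$

In $E_2$, let $X$ be the integral of $\xi$ from the inlet of the whole pipeline. Then $X$ is continuous at the nodes, $X_x=\xi$, and $X_t=\zeta^{(1)}(0)-\zeta$. Moreover,
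$$
\omega_i^{1/2}\sup|X^{(i)}|\le C\sum_{j\le i}\Pi_*^{-(i-j)}\,\omega_j^{1/2}\|\xi^{(j)}\|_0 .
$$
Young's convolution inequality gives $\sum_i\omega_i\sup|X^{(i)}|^2\le C\|\xi\|_\omega^2$. Since $\sum_i\omega_i\le C$, we also have $\|X_t\|_\omega\le\|\zeta\|_\omega+C|\zeta|_\omega$.

By (3.7)–(3.9), the boundary terms of (3.5) at node $i\ge1$ add up to $\omega_i|X|\,O(|\zeta|+e_i)$. At the inlet they vanish. Hence
$$
(E_2^\omega)'\le-c\|\xi\|_\omega^2+C\big(\|\zeta\|_\omega^2+|\zeta|_\omega^2\big)+C\delta\mathcal Z .
$$
With $h_\pm=\pm(x-L_i/2)$, inequality (3.6) gives
$$
(E_3^\omega)'\le-c|w|_\omega^2+C\|w\|_\omega^2+C\delta\mathcal Z .
$$

Choose first $\varepsilon$ and then $\delta$ small, independently of $N$. Then
$$
\mathcal E=\sum_{k\le2}\big(E_1^\omega+\varepsilon E_2^\omega+\varepsilon^2E_3^\omega\big)\simeq\sum_i\omega_i\|r^{(i)}\|_2^2,\qquad \mathcal E'\le-c\mathcal Z\le-\mu\mathcal E .
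$$
Since $C^{-N}\le\omega_i\le1$, the theorem follows. ∎

**Example 5.1 (identical pipes).** Let all pipes have the same length $L<\bar L$ and the same inlet density. Then $\Pi_i=\bar\rho(0)/\bar\rho(L)>1$. Place the same perturbation $Z(m,g)$ in every pipe, and write the static cost of one pipe and one compressor as
$$
\|\hat r\|_{H^2(0,L)}^2+\hat u^2=Q_{11}m^2+2Q_{12}mg+Q_{22}g^2 .
$$
Except in the first and last rows, the row sums of $H,B,B^T,G$ are $Q_{11},Q_{12},Q_{12},Q_{22}$. Hence
$$
\alpha=\frac1{Q_{11}},\qquad \nu=Q_{22}-\frac{Q_{12}^2}{Q_{11}},\qquad \sigma_1=\frac{\pi}{\sqrt{\alpha\nu}} .
$$
Corollary 4.2 and Lemma 4.3(c) give
$$
\lim_{N\to\infty}N\gamma^*=\frac{2\pi Q_{11}}{\sqrt{Q_{11}Q_{22}-Q_{12}^2}} .
$$
On the same pipelines, constant controls achieve a fixed exponent $\mu>0$. So for large $N$, their exponent exceeds the turnpike exponent by a factor of at least $cN$.

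## 6 Conclusions

For small data, the exponential turnpike property of [8] extends to subsonic pipelines with any number of compressors, but its exponent cannot be uniform in that number. For pipe data in a fixed compact set, the best exponent is asymptotic to $2/\Theta$ and is of order $1/N$.

The sharp constant is obtained only as $N\to\infty$, and the compactness argument gives no explicit value of $N_0$. We do not know whether the prefactor $N$ in (4.1) can be removed. Networks with branches or cycles are not treated here.
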